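# The Cost of Not Sorting the Weights in Layered Systems for Weighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted least-squares problems whose rows fall into $p$ layers with widely different weights. The MINRES-L method of Bobrovnikova and Vavasis takes the weights in sorted order and solves a layered linear system, for which a small residual implies a forward error bound independent of the weights. We ask whether the sorting is necessary. We consider all systems that have this stability property for every full-rank matrix and whose blocks are linear combinations of the identity and the Gram matrices of the layers, with coefficients depending only on the weights. Suppose that the coefficients are given by one rational or analytic formula on an open set of weights. Then the least possible number of block rows is exactly the number of nonempty sets of layers that can outweigh all remaining layers by an unbounded factor. For unordered weights this number is $2^p-1$. The minimum is attained by an explicit symmetric system on which MINRES, in exact arithmetic, converges at a weight-independent rate. If tests on the weights may be used to select a formula, then $p\log_2(p/\log_2N)+O(p)$ binary tests are necessary and sufficient for $N$ block rows, where $p^2\le N\le 2^p$. We also prove a lower bound for branch-free stationary linear iterations that are polynomial in the matrix and converge at a weight-independent rate.

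## 1 Introduction

The subject of this article is the *weighted least-squares* (WLS) problem

$$\min_x\ \|D^{1/2}(b-Ax)\|, \tag{1}$$

in which $A\in\mathbf R^{m\times n}$ has rank $n$. All norms are 2-norms. The rows are divided into $p\ge2$ layers, $A=[A_1;\dots;A_p]$ and $b=[b_1;\dots;b_p]$, and

$$D=\operatorname{diag}(\delta_1I,\dots,\delta_pI),\qquad \delta_k>0. \tag{2}$$

Well-conditioned weights within a layer can be absorbed into $A_k$ and $b_k$. The ratios of the $\delta_k$ may be enormous, as they are in electrical networks with leakage, in composite materials, and in interior-point methods. The solution is $x=Xb$, where $X=(A^TDA)^{-1}A^TD$. It obeys the following bound of Stewart [14] and Todd [15].

**Theorem 1** *For each $A$ of full column rank there is a constant $\chi_A$ such that $\|X\|\le\chi_A$ for all positive definite diagonal $D$.*

Vavasis [16] calls an algorithm *stable* if, in precision $\epsilon$, its output satisfies

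$$\|\hat x-x\|\le\epsilon\, f(A)\,\|b\| \tag{3}$$

with $f$ independent of $D$. Bobrovnikova and Vavasis [3] obtained (3) for an iterative method, MINRES-L, under a model in which a Krylov solver attains a small residual. Their method applies MINRES [11] to a symmetric, generally singular system with $1+p(p-1)/2$ block rows.

That system is written down under the assumption $\delta_1\ge\dots\ge\delta_p$. The assumption looks like a choice of notation, but it means that MINRES-L consists of $p!$ formulas, one for each ordering. The normal equations, which are unstable, consist of one. Our question is whether a stable layered system has to know the order of the weights, and what it costs to know less.

We answer it exactly for the class of systems and the residual model defined in Section 2. Call a nonempty set of layers *leading* for a region of weights if its members can outweigh all remaining layers by an arbitrarily large factor there. Theorems 3 and 4 show that the smallest single formula that is stable on a given open region has **one block row for each leading set**. In particular:

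| What is known about the weights | Least number of block rows |
|---|---|
| nothing | $2^p-1$ |
| a partial order | the number of its nonempty upper sets |
| a total order | $p$ |

Theorem 5 treats methods that test the weights and then select a formula. It implies that systems of size polynomial in $p$ require $(1-o(1))\,p\log_2p$ binary tests, whatever the nature of the tests. Asymptotically this is the full cost of sorting. Theorem 6 gives a similar obstruction with no roundoff model and no block structure, for stationary linear iterations that are polynomial in $A$.

The plan of the article is the following. Section 2 defines layered systems, and Section 3 reviews earlier work. Sections 4 and 5 construct the optimal system for two layers and for $p$ layers, and Section 6 analyzes it. Section 7 proves the matching lower bound. Section 8 counts branches, and Section 9 deals with stationary iterations.

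## 2 Layered Systems without the Ordering Assumption

Write $[p]=\{1,\dots,p\}$ and $K_k=A_k^TA_k$. For $S\subseteq[p]$, let $A_S$ consist of the layers in $S$. Let $e$ be the first coordinate vector of $\mathbf R^N$. A *layered system with $N$ block rows* is $Hw=Fb$, with output $Ew$, where

$$H=C_0\otimes I+\sum_{k=1}^pC_k\otimes K_k,\qquad Fb=\sum_{k=1}^pc_k\otimes A_k^Tb_k,\qquad E=e^T\otimes I. \tag{4}$$

The matrices $C_k\in\mathbf R^{N\times N}$ and vectors $c_k\in\mathbf R^N$ depend on $\delta$, but not on $A$ or its dimensions. They need not be bounded, and the $C_k$ need not be symmetric.

Let $\Omega$ be a set of weight vectors. We call (4) a *formula on $\Omega$* if the entries of the $C_k$ and $c_k$ are quotients of real-analytic functions on one connected open set containing $\Omega$, with denominators that do not vanish on $\Omega$. Rational functions, square roots of weights, logarithms and exponentials are thus allowed. An operation such as $\max$ counts as a branch. The property we use is that such a quotient either vanishes identically or vanishes only on a Lebesgue null set.

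In the roundoff model of [3, (11)], the solver returns some $\hat w$ with

$$\|Fb-H\hat w\|\le\epsilon\,\|H\|\,\|H^+Fb\|. \tag{5}$$

Here $H^+$ is the pseudoinverse, and a constant factor has been absorbed into $\epsilon$. We call a formula *stable on $\Omega$* if every $A$ of full column rank has a constant $f(A)$ with the following property. For all $\delta\in\Omega$, all $b$ and all $\epsilon\ge0$, the system is consistent, and (5) implies (3) for $\hat x=E\hat w$. This is the property established in [3] for the MINRES-L system on the set $\delta_1\ge\dots\ge\delta_p$.

**Lemma 1** *A formula is stable on $\Omega$ if and only if, for every $A$ of full column rank and every $\delta\in\Omega$,*

$$F=HH^+F,\qquad E=EH^+H,\qquad EH^+F=X, \tag{6}$$

$$\|EH^+\|\,\|H\|\,\|H^+F\|\le f(A). \tag{7}$$

PROOF. The first identity in (6) expresses consistency. The other two say that every exact solution has first block $Xb$, which is the case $\epsilon=0$. Given (6), we have $E\hat w-x=EH^+(H\hat w-Fb)$. The residual can be any vector in the range of $H$ with the norm permitted by (5). So the largest possible error is exactly $\epsilon\|EH^+\|\|H\|\|H^+Fb\|$. ∎

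For nonempty $S\subseteq[p]$ define

$$\operatorname{gap}_S(\delta)=\frac{\min_{k\in S}\delta_k}{\max_{k\notin S}\delta_k},$$

with $\operatorname{gap}_{[p]}=\infty$. We say that $S$ is *leading for $\Omega$* if, for every finite $\Gamma$, the set $\{\delta\in\Omega:\operatorname{gap}_S(\delta)>\Gamma\}$ is not null. For open $\Omega$ this just means that $\operatorname{gap}_S$ is unbounded on $\Omega$.

For example, let $\Omega$ be defined by the inequalities $\delta_i>\delta_j$ for $i\succ j$, where $\succ$ is a strict partial order. A nonempty upper set is a prefix of some linear extension, so its gap is unbounded. Every other nonempty set has gap less than 1. The leading sets are therefore those counted in the table above.

## 3 Previous Work

The closest work is [3], from which we take layered systems, the model (5), and the idea of recovering the normal equations as a combination of block rows. That paper proves upper bounds for ordered weights. It asks whether layering can be avoided and whether a smaller system exists for $p\ge3$. The cost of the ordering is not raised there, and we know of no treatment of it elsewhere.

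Ordering has a long history in direct methods. Powell and Reid [12] used row and column interchanges to make Householder QR reliable for weighted problems. Cox and Higham [4] showed that sorting the rows can replace the row interchanges. These results say that ordering suffices for particular algorithms.

Wei [17] showed that stiffly weighted pseudoinverses behave stably under a perturbation precisely when certain row ranks are preserved. Inequality (19) below is a first-order version of the necessity of those conditions. Gorb, Kurzanova and Kuznetsov [8] obtain contrast-independent saddle-point formulations for diffusion problems with many inclusions, each with its own contrast. They use the special structure of $A$, whereas our formulas must work for every $A$.

Smale [13] counted branches as a measure of complexity in polynomial root finding, using topological arguments. Demmel, Dumitriu and Holtz [6] study the role of branching in accurate polynomial evaluation. Their model and methods differ from ours.

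The covering problem that appears in Section 8 is known from space–time tradeoffs in dynamic programming. See Koivisto and Parviainen [10] and the recent work [1, 2, 5]. The elementary estimates we use for it, including the bucket orders of [10], are not claimed as new. Our contribution is its equivalence with the numerical question.

## 4 A Formula for Two Unordered Layers

For $p=2$ and $\delta_1\ge\delta_2$, the system of [3] has two block rows. To remove the ordering, put

$$\gamma_1=\frac{\delta_2}{\delta_1+\delta_2},\quad\gamma_2=\frac{\delta_1}{\delta_1+\delta_2},\quad\tilde K_k=\frac{K_k}{1+\gamma_k^2},\quad\tilde b_k=\frac{A_k^Tb_k}{1+\gamma_k^2},$$

and consider

$$\begin{pmatrix}\gamma_1\tilde K_1+\gamma_2\tilde K_2&\tilde K_1&\tilde K_2\\ \tilde K_1&-\gamma_1\tilde K_1&0\\ \tilde K_2&0&-\gamma_2\tilde K_2\end{pmatrix}\begin{pmatrix}x\\v_1\\v_2\end{pmatrix}=\begin{pmatrix}\gamma_1\tilde b_1+\gamma_2\tilde b_2\\ \tilde b_1\\ \tilde b_2\end{pmatrix}. \tag{8}$$

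Combining the rows with coefficients $\delta_1\delta_2/(\delta_1+\delta_2)$, $\delta_1$ and $\delta_2$ gives the normal equations.

As $\delta_1/\delta_2\to\infty$, the second row tends to $K_1x=A_1^Tb_1$. The sum of the other two tends to $K_2x+K_1v_1=A_2^Tb_2$. These are the optimality conditions for fitting layer 2 subject to a best fit of layer 1. In the opposite limit the layers exchange roles, and $v_2$ becomes the multiplier.

The three block rows correspond to the sets $\{1,2\}$, $\{1\}$ and $\{2\}$. Each row involves only the layers in its set. This is the pattern we generalize.

## 5 A Formula for $p$ Layers

Let $\mathcal F$ be a family of $N$ nonempty subsets of $[p]$ that includes $[p]$. Index the coordinates of $\mathbf R^N$ by $\mathcal F$, with $[p]$ first. Let $J_k$ be the diagonal matrix whose $S$th entry is 1 if $k\in S$ and 0 otherwise. Define vectors $\ell$ and $g_k$ by

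$$\ell_S=\Big(\sum_{j\in S}\delta_j^{-1}\Big)^{-1},\qquad g_k=J_k\ell/\delta_k.$$

The entries $g_{k,S}$ lie in $[0,1]$. Split off the first coordinate by writing $g_k=(\gamma_k;h_k)$ and $J_k=\operatorname{diag}(1,J_k')$. Our formula is $C_0=0$ and

$$C_k=\frac1{\|g_k\|^2}\begin{pmatrix}\gamma_k&h_k^T\\ h_k&h_kh_k^T-(\gamma_k+\|h_k\|^2)J_k'\end{pmatrix},\qquad c_k=\frac{g_k}{\|g_k\|^2}. \tag{9}$$

It is symmetric, rational in $\delta$, and defined for all positive weights. For $p=2$ and the family of all nonempty sets, it is (8). Direct multiplication shows that

$$C_k=J_kC_kJ_k,\qquad C_kg_k=e,\qquad C_ke=c_k. \tag{10}$$

Hence $C_k\ell=\delta_ke$ and $\ell^Tc_k=\delta_k$, so that

$$(\ell^T\otimes I)H=A^TDA\,E,\qquad(\ell^T\otimes I)F=A^TD. \tag{11}$$

Every solution of $Hw=Fb$ therefore has first block $Xb$.

Now let

$$\mathcal R=\{(y_S)_{S\in\mathcal F}:\ y_S\in\operatorname{range}A_S^T\text{ for all }S\}.$$

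This subspace does not depend on the weights. It contains the ranges of $H$ and $F$, because block row $S$ involves only layers in $S$. Consistency will follow once we know that $H$ is nonsingular on $\mathcal R$.

## 6 Convergence Analysis for $p$ Layers

Let $\kappa\ge1$. We say that $\delta$ is *$\kappa$-layered by $\mathcal F$* if there is a chain $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_q=[p]$, with $S_1,\dots,S_q\in\mathcal F$, such that

$$\tau_i:=\max_{k\notin S_{i-1}}\delta_k\ \le\ \kappa\min_{k\in S_i}\delta_k\qquad(i=1,\dots,q). \tag{12}$$

For example, (12) holds with $\kappa=1$ if $\mathcal F$ contains all prefixes of a nonincreasing ordering of the weights. The chain is used only in the analysis. Formula (9) does not refer to it.

Assume (12), and scale $A$ so that $\|A\|\le1$. Write $\beta=p\kappa$ and $\chi=\chi_A$. Since $XA=I$, we have $\chi\ge1$. By (12), $\ell_{S_i}\ge\tau_i/\beta$. In particular $g_{k,S_i}\ge1/\beta$ for $k\in S_i\setminus S_{i-1}$, and so

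$$1/\beta\le\|g_k\|\le\sqrt N. \tag{13}$$

We also need

$$\|A_S^+\|\le\chi\quad\text{for all nonempty }S, \tag{14}$$

which is a special case of [3, Lemma 1]. To see it directly, take $b$ supported on the layers in $S$. Give those layers weight 1 and let the other weights tend to zero. The WLS solutions have norm at most $\chi\|b\|$, and any limit point of them is a least-squares solution for $A_S$.

The main estimate is the following.

**Lemma 2** *Let $y\in\mathcal R$. Let $\eta=F^Ty$, so that $\eta_k=(c_k^T\otimes A_k)y$, and define $\omega\ge0$ by*

$$\omega^2=\sum_{k}\sum_{S\ni k}\|A_ky_S-g_{k,S}\eta_k\|^2=\sum_ky^T\big((J_k-g_kc_k^T)\otimes K_k\big)y. \tag{15}$$

*Then*

$$\|y\|\le\sqrt N\,\big(\chi^2\|EHy\|+5\sqrt p\,\beta\chi^3\omega\big).$$

PROOF. The vector $g_k\otimes\eta_k$ is the orthogonal projection of $(J_k\otimes A_k)y$ onto the vectors of the form $g_k\otimes(\cdot)$. This gives the second equality in (15). Together with (13) and (14), it also gives

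$$\|y\|^2\le\chi^2\sum_S\|A_Sy_S\|^2=\chi^2\Big(\omega^2+\sum_k\|g_k\|^2\|\eta_k\|^2\Big)\le\chi^2(\omega^2+N\|\eta\|^2). \tag{16}$$

It remains to bound $\eta$. Write $\eta=AX\eta+r$. Then $A^TDr=0$ and $\|r\|\le2\chi\|\eta\|$. By (10), $A^T\eta=EHy$. Therefore

$$\|\eta\|^2\le\chi\|EHy\|\,\|\eta\|+|\eta^Tr|. \tag{17}$$

Let $Z_i$ be the space of vectors in $\ker A^T$ that are supported on the layers in $S_i$. These spaces are nested, $Z_0=\{0\}$, and $Dr\in Z_q$. Split $Dr=a+a'$, with $a$ supported on the layers in $S_{i-1}$ and $a'$ on the others. Then $\|a'\|\le\tau_i\|r\|$ and $\|A^Ta\|=\|A^Ta'\|\le\|a'\|$. By (14), $a$ lies within $\chi\|a'\|$ of $Z_{i-1}$. Thus $Dr$ lies within $2\chi\tau_i\|r\|$ of $Z_{i-1}$.

Let $\Pi_i$ be the orthogonal projector onto $Z_i$, and put $z_i=(\Pi_i-\Pi_{i-1})Dr/\ell_{S_i}$. Since $\ell_{S_i}\ge\tau_i/\beta$, the preceding paragraph shows that

$$z_i\in Z_i,\qquad\|z_i\|\le2\beta\chi\|r\|,\qquad Dr=\sum_i\ell_{S_i}z_i.$$

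In layer $k$, the last identity reads $r_k=\sum_{i:\,k\in S_i}g_{k,S_i}z_{i,k}$. Using $A^Tz_i=0$, we obtain

$$\eta^Tr=\sum_i\sum_{k\in S_i}\big(g_{k,S_i}\eta_k-A_ky_{S_i}\big)^Tz_{i,k}.$$

The Cauchy–Schwarz inequality now gives

$$|\eta^Tr|\le2\sqrt p\,\beta\chi\,\omega\|r\|\le4\sqrt p\,\beta\chi^2\omega\|\eta\|.$$

By (17), $\|\eta\|\le\chi\|EHy\|+4\sqrt p\,\beta\chi^2\omega$. By (16), $\|y\|\le\chi\omega+\sqrt N\chi\|\eta\|$, and the lemma follows. ∎

**Theorem 2** *Let $A$ have full column rank and $\|A\|\le1$, and let $\delta$ be $\kappa$-layered by $\mathcal F$. For the formula (9), the range of $H$ is $\mathcal R$, the identities (6) hold, and*

$$\|H\|\le2p\kappa,\qquad\|F\|\le p\kappa,\qquad\|EH^+\|\le\sqrt N\chi_A^2,\qquad\|H^+\|\le33Np^3\kappa^2\chi_A^6.$$

PROOF. Each nonzero eigenvalue of $C_k$ is $\pm1/\|g_k\|$ or $-(\gamma_k+\|h_k\|^2)/\|g_k\|^2$. By (13), $\|C_k\|\le\beta+1\le2\beta$ and $\|c_k\|\le\beta$. The first two bounds follow, because $\sum_k\|(I\otimes A_k)w\|^2\le\|w\|^2$ for all $w$.

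Now let $w=(x;v)$ be any vector in $\mathcal R$, with first block $x$, and put $\sigma=\|Hw\|$.

We bound $x$ first. Let $u=(A^TDA)^{-1}x$, and let $y$ be the orthogonal projection of $\ell\otimes u$ onto $\mathcal R$. Since $H$ is symmetric, it vanishes on $\mathcal R^\perp$. So (11) gives $Hy=e\otimes x$. For $k\in S$ we have $A_ky_S=\ell_SA_ku=g_{k,S}\,\delta_kA_ku$, whence $\omega=0$. Lemma 2 gives $\|y\|\le\sqrt N\chi^2\|x\|$. Since $\|x\|^2=w^THy\le\sigma\|y\|$, we conclude that

$$\|x\|\le\sqrt N\chi^2\sigma. \tag{18}$$

Next we apply Lemma 2 to $y=(0;v)$. By (18),

$$\|EHy\|\le\sigma+2\beta\|x\|\le3\beta\sqrt N\chi^2\sigma.$$

The trailing principal block of $-C_k$ exceeds that of $J_k-g_kc_k^T$ by $(\gamma_k-\gamma_k^2)J_k'/\|g_k\|^2$, which is positive semidefinite. So $\omega^2\le-y^THy$ by (15). The first diagonal block of $H$ is positive semidefinite too, and therefore

$$\omega^2\le(x;0)^TH(x;0)-y^THy=(x;-v)^THw\le\|w\|\sigma.$$

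Combining these estimates yields

$$\begin{aligned}\|w\|\le\|x\|+\|y\|&\le4\beta N\chi^4\sigma+5\sqrt{Np}\,\beta\chi^3\sqrt{\|w\|\sigma}\\&\le4\beta N\chi^4\sigma+\tfrac12\|w\|+\tfrac{25}2Np\beta^2\chi^6\sigma.\end{aligned}$$

Hence $\|w\|\le33Np\beta^2\chi^6\sigma$. Thus $H$ is nonsingular on $\mathcal R$, with the stated bound on $H^+$. The bound on $EH^+$ is (18). The system is consistent, and the rest of (6) follows from (11). ∎

On $\mathcal R$, the condition number of $H$ is at most $\mathcal K=66Np^4\kappa^3\chi_A^6$. Consider MINRES in exact arithmetic, started at zero. By the usual Chebyshev polynomial estimate applied to $H^2$, its residual after $2j$ steps is at most $2\big((\mathcal K-1)/(\mathcal K+1)\big)^j\|Fb\|$.

**Theorem 3** *Let $\Omega$ be a nonempty open set of weights, and let $\mathcal F$ be the family of its leading sets. Then (9) is a symmetric rational formula with $|\mathcal F|$ block rows that is stable on $\Omega$. For each $A$ of full column rank, $\|H\|\|H^+\|$ is bounded on $\Omega$.*

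PROOF. Let $\Gamma\ge1$ bound the gaps of all nonleading sets on $\Omega$. Given $\delta\in\Omega$, list the weights in nonincreasing order, and take as the chain those prefixes that are leading. The largest weight outside $S_{i-1}$, divided by the smallest weight in $S_i$, is a product of at most $p-1$ gaps of nonleading prefixes. So (12) holds with $\kappa=\Gamma^{p-1}$. Now apply Theorem 2 and Lemma 1. The normalization $\|A\|\le1$ is harmless, since $H$ and $F$ are homogeneous in $A$. ∎

## 7 The Lower Bound for $p$ Layers

Bobrovnikova and Vavasis [3, §4] remark on the apparent paradox of curing ill-conditioning with a singular system. We first show that the singularity is unavoidable: every leading set forces its own loss of rank in $H$. We then add up these losses.

A dot denotes the derivative at $t=0$, and $\sigma_s$ denotes the $s$th largest singular value.

**Lemma 3** *Let $H(t)$ and $F(t)$ be polynomial matrices, and let $E$ be constant. Suppose that for all small $t\ne0$ the first two identities of (6) hold and $\operatorname{rank}H(t)<\operatorname{rank}H(0)+s$. Then there is a matrix $Y(t)$, smooth near $0$, such that*

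$$\operatorname{rank}\big(EH(t)^+F(t)-Y(t)\big)<s$$

*for small $t\ne0$. With $H$ and $F$ evaluated at $0$, it satisfies*

$$Y(0)=EH^+F,\qquad\dot Y=EH^+(\dot F-\dot HH^+F).$$

PROOF. Let $H(0)=Q_1\Sigma Q_2^T$ be a compact singular value decomposition. Set $G(t)=Q_2(Q_1^TH(t)Q_2)^{-1}Q_1^T$, or $G=0$ if $H(0)=0$, and let $Y=EGF$. The formulas for $Y(0)$ and $\dot Y$ follow from $G(0)=H(0)^+$ and $\dot G=-G(0)\dot HG(0)$.

In orthonormal bases extending $Q_1$ and $Q_2$, the only nonzero block of $H-HGH$ is the Schur complement of $Q_1^THQ_2$. Its rank is $\operatorname{rank}H(t)-\operatorname{rank}H(0)<s$. Finally, for small $t\neq0$,

$$EH^+F-Y=EH^+(H-HGH)H^+F.\qquad∎$$

The direct sum $A\oplus A'$ of two layered matrices is the layered matrix whose $k$th layer is $\operatorname{diag}(A_k,A_k')$. Up to permutations, its matrices $H$, $F$ and $X$ are the direct sums of those for $A$ and $A'$. Two layered matrices have the same *shape* if they have the same number of columns and the same number of rows in each layer. Note that $H(A,\delta)$ is defined whether or not $A$ has full column rank.

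**Lemma 4** *Consider a formula that is stable on $\Omega$. Let $S\subseteq[p]$ be nonempty, let $s\ge1$, and suppose that either*

*(a) $S\ne[p]$, $A$ has full column rank, and both $\ker A_S$ and $\ker A_S^T$ have dimension at least $s$; or*

*(b) $S=[p]$, and $A$ is square with nullity $s$.*

*Then there is a finite $\Gamma$ with the following property. For every $\delta\in\Omega$ with $\operatorname{gap}_S(\delta)>\Gamma$, some $A'$ of the same shape as $A$ satisfies*

$$\operatorname{rank}H(A',\delta)\ge\operatorname{rank}H(A,\delta)+s.$$

PROOF. Choose $U$ and $V$, each with $s$ orthonormal columns, such that $A_SV=0$, $A^TU=0$, and $U$ is supported on the layers in $S$. Let $A(t)=A+tUV^T$. Fix $\delta\in\Omega$, and suppose that

$$\operatorname{rank}H(A(t),\delta)<\operatorname{rank}H(A,\delta)+s\quad\text{for all }t.$$

We show that this is impossible in case (b), and that it bounds the gap in case (a).

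In case (b), $A(t)$ is nonsingular for $t\ne0$, and $X(t)=A(t)^{-1}=A^++t^{-1}VU^T$. By Lemma 3, $t(X(t)-Y(t))$ has rank less than $s$. But it tends to $VU^T$, which has rank $s$. This is a contradiction.

In case (a), differentiate $A^TDAX=A^TD$ to get

$$A^TDA\,\dot X=\dot A^TD(I-AX)-A^TD\dot AX.$$

Multiply on the right by $D^{-1}U$. Since $XD^{-1}U=0$ and $\dot A^TU=V$, we find

$$V^T\dot XD^{-1}U=V^T(A^TDA)^{-1}V.$$

For a unit vector $y$ in the range of $V$,

$$y^T(A^TDA)^{-1}y\ge\frac1{y^TA^TDAy}\ge\frac1{\|A\|^2\max_{k\notin S}\delta_k}.$$

Also $\|D^{-1}U\|\le1/\min_{k\in S}\delta_k$. It follows that

$$\sigma_s(\dot X)\ge\operatorname{gap}_S(\delta)/\|A\|^2. \tag{19}$$

We now bound $\sigma_s(\dot X)$ from above. To control the size of the coefficients, we append a fixed matrix. Let $B=\operatorname{diag}(1,2,1,2,\dots,1,2)$ be of order $2p$, with rows $2k-1$ and $2k$ in layer $k$. From here on, $H$, $F$ and $X$ refer to $A(t)\oplus B$. This changes neither the rank hypothesis nor $\sigma_s(\dot X)$.

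The matrix $H$ now has both $C_0+C_k$ and $C_0+4C_k$ as submatrices, and $F$ has a column of norm $\|c_k\|$. So at $t=0$, for each $k\ge1$,

$$\|C_k\|\le\|H\|,\qquad\|c_k\|\le\|F\|\le\|H\|\|H^+F\|.$$

Consequently $\|\dot H\|\le2p\|A\|\|H\|$ and $\|\dot F\|\le p\|H\|\|H^+F\|$.

By Lemma 3, $X(t)-Y(t)$ vanishes at $0$ and has rank less than $s$ nearby. Its derivative at $0$ is then a limit of matrices of rank less than $s$, so it too has rank less than $s$. By (7),

$$\sigma_s(\dot X)\le\|\dot Y\|\le p\,(1+2\|A\|)\,f(A\oplus B).$$

Together with (19), this bounds $\operatorname{gap}_S(\delta)$ independently of $\delta$. ∎

To add up the losses we give the layers sizes proportional to $1,2,4,\dots,2^{p-1}$. As the number of columns increases, the submatrices $A_S$ then become square one at a time. We show that the normalized generic rank of $H$ is a concave function of the number of columns, and that its slope falls by at least one each time a leading $A_S$ becomes square.

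**Theorem 4** *Let $\Omega$ be any set of weights. A formula that is stable on $\Omega$ has at least as many block rows as $\Omega$ has leading sets.*

PROOF. If $\Omega$ is null, it has no leading sets. Assume that it is not null, and let

$$\rho(A)=\max_{\delta\in\Omega}\operatorname{rank}H(A,\delta).$$

A minor that is nonzero for one $\delta$ is nonzero for almost all $\delta$. So the maximum is attained on all of $\Omega$ except a null set. In particular, $\rho(A\oplus A')=\rho(A)+\rho(A')$.

Let $r(n,\mu)$ be the maximum of $\rho(A)$ over matrices with $n$ columns and with $2^{k-1}\mu$ rows in layer $k$, and put $r(0,\mu)=0$. Rank is lower semicontinuous, so the maximizers form a nonempty open set. We may therefore choose a maximizer of full rank.

Clearly $r(n,\mu)\le Nn$. The function $r$ is nondecreasing in $n$, because deleting a column of $A$ replaces $H$ by a submatrix. Direct sums show that

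$$r(n+n',\mu+\mu')\ge r(n,\mu)+r(n',\mu'). \tag{20}$$

By Fekete's lemma on superadditive sequences, the limit

$$\phi(\nu)=\lim_{\mu\to\infty}r(\nu\mu,\mu)/\mu$$

exists for each integer $\nu\ge0$. The function $\phi$ is nondecreasing, $\phi(0)=0$, and $\phi(1)\le N$.

For $1\le\nu\le2^p-1$, let $S$ be the unique set with $\sum_{k\in S}2^{k-1}=\nu$. Put $\lambda_\nu=1$ if $S$ is leading, and $\lambda_\nu=0$ otherwise. We claim that

$$r(2\nu\mu,2\mu)\ge r((\nu-1)\mu,\mu)+r((\nu+1)\mu,\mu)+\lambda_\nu\mu. \tag{21}$$

If $\lambda_\nu=0$, this is (20). Otherwise let $A^{(-)}$ and $A^{(+)}$ be full-rank maximizers for the first two terms on the right, and put $A=A^{(-)}\oplus A^{(+)}$. When $\nu=1$, the first summand contributes only zero rows.

The matrix $A^{(-)}_S$ has $\mu$ more rows than columns, and $A^{(+)}_S$ has $\mu$ more columns than rows. If $S\ne[p]$, then $\nu+1\le2^p-1$, so $A$ has full column rank and case (a) of Lemma 4 holds with $s=\mu$. If $S=[p]$, then $A$ is square with nullity $\mu$, and case (b) holds.

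Because $S$ is leading, we can choose $\delta\in\Omega$ such that $\operatorname{gap}_S(\delta)>\Gamma$ and also $\operatorname{rank}H(A,\delta)=\rho(A)$. Lemma 4 gives a matrix $A'$ of the same shape with $\rho(A')\ge\rho(A)+\mu$. This proves (21).

Dividing (21) by $\mu$ and passing to the limit gives

$$2\phi(\nu)-\phi(\nu-1)-\phi(\nu+1)\ge\lambda_\nu.$$

The sum over $\nu$ telescopes:

$$\sum_{\nu=1}^{2^p-1}\lambda_\nu\le\big(\phi(1)-\phi(0)\big)-\big(\phi(2^p)-\phi(2^p-1)\big)\le N.\qquad∎$$

Theorems 3 and 4 together show that, on a nonempty open set, the least number of block rows equals the number of leading sets. They also show that requiring symmetry, rational coefficients and a weight-independent convergence rate does not raise this minimum.

## 8 The Number of Branches

We now allow the method to inspect the weights before choosing a formula. A *scheme with $L$ branches* consists of arbitrary sets $\Omega_1,\dots,\Omega_L$ that cover the positive orthant, together with a stable formula on each. Let $L(p,N)$ be the least number of branches when every formula has at most $N$ block rows.

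A decision tree of depth $j$ has at most $2^j$ leaves, and $j$ unrestricted binary tests can select any one of $2^j$ branches. Thus the worst-case number of binary tests on $\delta$ that is needed is $\lceil\log_2L(p,N)\rceil$.

Say that a family of sets *supports* a permutation of $[p]$ if it contains all nonempty prefixes of that permutation.

**Theorem 5** *For $N\ge p$, the number $L(p,N)$ equals the least number of families, each of at most $N$ nonempty subsets of $[p]$, that together support all permutations. For $p^2\le N\le2^p$,*

$$\log_2L(p,N)=p\log_2\frac p{\log_2N}+O(p), \tag{22}$$

*with an absolute implied constant.*

PROOF. Suppose that such families are given, and discard any that support no permutation. Assign each $\delta$ to a family that supports a nonincreasing ordering of $\delta$. On the weights assigned to one family, (9) is stable by Theorem 2 with $\kappa=1$. This gives a scheme with one branch per family.

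Conversely, suppose that a scheme is given. By Theorem 4, each $\Omega_i$ has at most $N$ leading sets. Fix a permutation $\pi$. For each integer $j\ge1$, the set

$$W_j=\{\delta:\ \delta_{\pi(k)}>j\,\delta_{\pi(k+1)}\text{ for }k=1,\dots,p-1\}$$

is open and nonempty. Some $\Omega_i$ therefore meets it in a set that is not null. One index $i$ occurs for infinitely many $j$, and every nonempty prefix of $\pi$ is leading for this $\Omega_i$. So the families of leading sets support all permutations. This proves the first assertion.

For the lower bound in (22), take $s=\lceil\log_2N\rceil$. A permutation is determined by its prefixes of sizes $s,2s,\dots$ together with the order inside each resulting group. One family therefore supports at most $N^{p/s}s^p\le(2s)^p$ permutations. Hence $L(p,N)\ge p!/(2s)^p$.

For the upper bound, take $s=\lfloor\frac12\log_2N\rfloor$, and write $p=qs+j$ with $0\le j<s$. Consider an ordered partition of $[p]$ into $q$ buckets of size $s$ and a last bucket of size $j$. The permutations that respect the bucket order have at most $p2^s\le N$ nonempty prefixes in all. Since $s!\ge s^se^{-s}$ and $j!\ge s^je^{-s}$, the number of such partitions is

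$$\frac{p!}{(s!)^q\,j!}\le\frac{p!\,e^{2p}}{s^p}.$$

Both bounds have the form (22), because $\log_2p!=p\log_2p+O(p)$. ∎

For $N$ polynomial in $p$, at least $p\log_2p-O(p\log\log p)$ tests are needed. In particular this applies to any scheme whose systems are no larger than those of MINRES-L.

## 9 An Issue for Stationary Iterations

One might suspect that the exponential cost comes from the block form (4) or from the worst-case model (5). In this section we drop both, and we ask only for a weight-independent rate of convergence in exact arithmetic.

Fix $1\le n<m$, and let every row be its own layer, so that $p=m$. Consider an iteration

$$w_0=0,\qquad w_{j+1}=Tw_j+Gb,\qquad x_j=Ew_j, \tag{23}$$

with $w_j\in\mathbf R^M$ and $E$ constant. The entries of $T$ and $G$ may be any polynomials of degree at most $d$ in the entries of $A$. Their coefficients are functions of $\delta$ of the kind allowed in a formula on $\Omega$. Multistep methods are included, since earlier iterates can be stored in $w_j$.

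We call (23) *uniform on $\Omega$* if each $A$ of rank $n$ with $\|A\|\le1$ has a number $\theta(A)<1$ such that

$$\limsup_{j\to\infty}\|x_j-Xb\|^{1/j}\le\theta(A)\quad\text{for all }b\text{ and all }\delta\in\Omega.$$

For sorted weights there is such an iteration with $M=mn$ and $d=4$. Indeed, use (9) with the chain of prefixes, set $T=I-H^2/(2m)^2$ and $G=HF/(2m)^2$, and apply Theorem 2.

**Theorem 6** *If (23) is uniform on $\Omega$, then $\Omega$ has at most $2dM^2$ leading sets of size $n$. In particular, an iteration (23) that is uniform for all positive weights satisfies $2dM^2\ge\binom mn$.*

PROOF. We encode subset sums in Vandermonde minors, a device used by Khachiyan [9] and Erickson [7]. Let $\alpha_k=2^k$. Let row $k$ of $A(t)$ be

$$(1,\alpha_k,\dots,\alpha_k^{n-2},\ \alpha_k^n-t\alpha_k^{n-1}),$$

with only the last entry present when $n=1$, and let $b_k=\alpha_k^{n-1}$. For $|S|=n$ we have $\det A_S(t)=V_S\,(t_S-t)$. Here $V_S\ne0$ is a Vandermonde determinant, and the numbers $t_S=\sum_{k\in S}2^k$ are distinct. Thus $A(t)$ has rank $n$ for every $t$.

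By Cramer's rule and the Cauchy–Binet formula, the last entry of the WLS solution is

$$\xi(t,\delta)=\frac{\sum_S\delta^SV_S^2\,(t_S-t)}{\sum_S\delta^SV_S^2\,(t_S-t)^2},\qquad\delta^S=\prod_{k\in S}\delta_k.$$

If $\operatorname{gap}_S(\delta)\to\infty$, then $\delta^{S'}/\delta^S\to0$ for every other set $S'$ of size $n$. Hence

$$\xi(t,\delta)\to\frac1{t_S-t}\qquad(t\ne t_S). \tag{24}$$

Scale $A(t)$ and $b$ by one constant so that $\|A(t)\|\le1$ on the interval $\mathcal I=[0,2^{m+1}]$. This does not change $\xi$.

Let $\psi(z,t,\delta)$ be the last entry of

$$E(zI-T)^{-1}Gb=\sum_{j\ge0}(x_{j+1}-x_j)\,z^{-j-1}.$$

For $t\in\mathcal I$ and $\delta\in\Omega$, the series converges when $|z|>\theta(A(t))$. So the rational function $\psi$ has no poles there, and $\psi(1,t,\delta)=\xi(t,\delta)$.

Let $\mathbf K$ be the field of quotients of analytic functions in which the coefficients lie. Write $\psi=P/Q$ in lowest terms over $\mathbf K(t)$, with $Q$ monic in $z$. We obtain $P$ and $Q$ by cancelling a monic common factor from the last entry of $E\operatorname{adj}(zI-T)Gb$ and from $\det(zI-T)$. By Gauss's lemma, $P$ and $Q$ lie in $\mathbf K[t,z]$ and divide those two polynomials there. So both have degree at most $M$ in $z$ and at most $dM$ in $t$.

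Their resultant with respect to $z$ is therefore a nonzero polynomial $R\in\mathbf K[t]$ of degree at most $2dM^2$. It is a combination of $P$ and $Q$ with coefficients in $\mathbf K[t,z]$. The theorem will follow if $R(t_S)=0$ for every leading set $S$ of size $n$.

Suppose instead that $S$ is leading and $R(t_S)\ne0$ in $\mathbf K$. By avoiding a null set, we can choose $\delta^{(i)}\in\Omega$ with $\operatorname{gap}_S(\delta^{(i)})\to\infty$ such that all the coefficients above are defined at $\delta^{(i)}$ and $R(t_S)$ does not vanish there. Let $P_i$, $Q_i$ and $R_i$ be the specializations at $\delta^{(i)}$.

Whenever $t\in\mathcal I$ and $R_i(t)\ne0$, every root of $Q_i(\cdot,t)$ is a pole of $\psi$, and so has modulus at most $\theta(A(t))$. This applies to $t_S$, and to all but finitely many other $t\in\mathcal I$. Using continuity at the exceptional points, we get

$$|Q_i(1,t)|\le2^M\ \text{ on }\mathcal I,\qquad|Q_i(1,t_S)|\ge\big(1-\theta(A(t_S))\big)^M.$$

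Along a subsequence, $Q_i(1,\cdot)$ therefore converges to a polynomial $Q_*$ with $Q_*(t_S)\ne0$. By (24),

$$P_i(1,t)=Q_i(1,t)\,\xi(t,\delta^{(i)})\ \to\ \frac{Q_*(t)}{t_S-t}\qquad(t\in\mathcal I,\ t\ne t_S).$$

A pointwise limit on an infinite set of polynomials of bounded degree is a polynomial. The limit above has a pole at $t_S$, which is a contradiction. ∎

## 10 Conclusions

For layered systems of the form (4) under the residual model (5), the order of the weights is information that a small stable system cannot do without. A single formula needs one block row for each leading set, and on open sets of weights that many suffice. Systems of polynomial size require asymptotically as many tests as sorting. Several problems remain.

1. Our lower bounds concern exact reformulations and stationary linear iterations. They do not cover approximate reformulations, or general iterations whose coefficients change from step to step. Such methods could imitate comparisons by arithmetic. How cheaply can they do so?

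2. The proof of Theorem 4 uses general matrices with exponentially many rows. What is the least number of block rows if stability is required only for node-arc incidence matrices, or only for matrices of size polynomial in $p$?

3. For $m=2n$, fixed $d\ge4$ and unordered weights, Theorems 2 and 6 place the least dimension $M$ between $2^{m/2}$ and $2^m$, up to polynomial factors. What is the true exponent?

4. We have not optimized the powers of $\chi_A$ in Theorem 2, and we have not tested (9) numerically. Is a single formula useful in practice when a few weights cross each other during a computation?
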